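# Coalitional stability under myopic expectations: when can effectiveness be dropped?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the myopic core of coalition formation problems with externalities. Bonifacio, Fonseca-Mairena, and Neme (2025) show that if all agents rank one collection of partitions above the rest, and this collection is *effective*, then it is the core. We show how far effectiveness can be relaxed. First, we characterize the top collections that yield a non-empty core however the agents rank their members. We then consider rankings subject to independent noise, such as uniformly random rankings or bounded utilities with logit shocks of fixed scale. We prove a bound that contains their theorem as a special case. It implies that the core of an $n$-agent problem is non-empty with probability tending to one for *every* top collection whose coalitions have at least $c\ln n$ members, where $c$ depends only on the noise level. The logarithmic order is optimal. For top collections that are invariant under relabeling of the agents, it suffices that nobody is alone.

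*JEL classification:* C71, C78, D62.

## 1 Introduction

We study the existence of core partitions when agents care about how the whole society is divided into coalitions. A player in a sports league, for instance, cares about the rival teams as well as her own. Deviators are myopic, as in the $\gamma$-model of Hart and Kurz (1983): they expect abandoned partners to be left alone and all other coalitions to persist.

With such expectations, stable outcomes can fail to exist even in marriage problems (Sasaki and Toda, 1996). The existence result closest to ours is Theorem 1 of Bonifacio, Fonseca-Mairena, and Neme (2025), henceforth BFN, which builds on Banerjee et al. (2001) and Mumcu and Saglam (2010). It has two hypotheses. The first is that all agents place a collection $\mathcal V$ of partitions above all others. The second, *effectiveness*, is that for each ordered pair of distinct partitions in $\mathcal V$, some coalition belonging only to the first unanimously prefers it to the second. The conclusion is that the core equals $\mathcal V$.

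The first hypothesis is often natural. Players may agree that everyone should be on a team of regulation size and disagree about everything else. The second is demanding. It fails, whatever the preferences, as soon as two partitions in $\mathcal V$ differ by a swap of two players between non-singleton teams. We ask when the first hypothesis suffices by itself.

We begin with unrestricted rankings. A top collection yields a non-empty core at every profile if and only if each of its cycles satisfies a counting inequality that does not involve preferences (Theorem 1). At a given profile, it is enough that each remaining cycle has one effective step.

We then turn to random rankings, with a parameter $\kappa\geq1$ that bounds systematic preferences relative to independent noise. Uniformly random rankings have $\kappa=1$. Our main result, Theorem 2, allows any set of agents to have random rankings, and it reduces to the theorem of BFN when that set is empty. Its bound on the probability of an empty core does not depend on the number of partitions in $\mathcal V$. When all rankings are random and $\kappa$ is fixed, we obtain the following conclusions as the number $n$ of agents grows.

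- If all coalitions used in $\mathcal V$ have at least $(\kappa+1)\ln n$ members, the core is non-empty with probability tending to one. For $|\mathcal V|\ge2$, the hypothesis of BFN holds with probability tending to zero (Corollary 2).
- A minimum size of $\lfloor(\kappa/4)\ln n\rfloor$ is not enough: the core can then be empty with probability tending to one (Theorem 3).
- If $\mathcal V$ is invariant under relabeling of the agents, a minimum size of two is enough (Theorem 4), and a minimum size of one is not (Example 3). Existence also holds for the complete matchings of a balanced marriage market (Proposition 1).

Related existence results concern other settings. Iehlé (2007) characterizes non-emptiness of the core without externalities, and Fonseca-Mairena and Triossi (2023) treat externalities under prudent expectations. Random preferences with externalities are studied by dos Santos Braitt and Torres-Martínez (2021) and Piazza and Torres-Martínez (2024). Their stability results rest on deviators' prudence about the reactions of others and, in the latter paper, on a limited capacity to form large blocking coalitions. Here deviators have no prudence and any set of agents may block. Ismaili (2018) studies unilateral deviations in random games with vector payoffs. Random models without externalities are treated by Bullinger and Kraiczy (2024) and Chin and Michelen (2026).

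Several ideas in the proofs are borrowed. Deriving an empty core from a cycle follows Nakamura (1979) and Keiding (1985). Conditioning on the agents' quantiles at a candidate outcome is standard in random matching (Pittel, 1989). Lemma 2 adapts the chain-rule argument familiar from distributed source coding (Slepian and Wolf, 1973).

Section 2 sets out the model. Section 3 contains the results for unrestricted preferences (3.1), random preferences (3.2), and anonymous collections (3.3). Section 4 considers other expectations, and Section 5 concludes.

## 2 The model

The set of agents is $N=\{1,\dots,n\}$. A family $\mathcal K$ of non-empty subsets of $N$ lists the admissible coalitions, and $\Pi\neq\emptyset$ is the set of partitions of $N$ into members of $\mathcal K$. We write $\pi(i)$ for the coalition of $i$ in $\pi$. Partitions are sets of coalitions, so $\pi\setminus\pi'$ consists of the coalitions of $\pi$ that are absent from $\pi'$.

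Agent $i$ has a complete and transitive preference $\succsim_i$ on $\Pi$. As in BFN, the only standing restriction is that $\pi\sim_i\pi'$ implies $\pi(i)=\pi'(i)$. The pair $(\mathcal K,\succsim)$ is a *problem*.

A set $T\subseteq N$, admissible or not, *blocks $\pi$ via $\pi'\in\Pi$* if:

- (i) every member of $T$ weakly prefers $\pi'$ to $\pi$;
- (ii) some member of $T$ strictly prefers $\pi'$;
- (iii) every $i\notin T$ with $\pi(i)\cap T\neq\emptyset$ is alone in $\pi'$;
- (iv) every coalition of $\pi$ disjoint from $T$ belongs to $\pi'$.

The *core* $\mathcal C$ is the set of unblocked partitions. It is contained in the stable set of BFN, so our existence results apply to that set too.

**Definition 1.** A non-empty $\mathcal V\subseteq\Pi$ is a **top-partition collection** if every agent strictly prefers every member of $\mathcal V$ to every member of $\Pi\setminus\mathcal V$. An ordered pair $(\pi,\pi')$ of distinct partitions is **effective** if all members of some $S\in\pi\setminus\pi'$ strictly prefer $\pi$ to $\pi'$. A collection is effective if all ordered pairs of its distinct members are.

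Theorem 1 of BFN states that $\mathcal C=\mathcal V$ for an effective top-partition collection $\mathcal V$. Note that $\Pi$ is always a top-partition collection, and that any two top-partition collections are nested. Without effectiveness the core can be empty, however large the coalitions are.

**Example 1.** Let $N$ consist of two groups $P$ and $Q$, each with $2d\ge4$ agents. For each group, fix two different splits into two coalitions of size $d$, labeled $0$ and $1$. Let the four resulting partitions form a top-partition collection. Members of $P$ prefer the partitions with equal labels, and members of $Q$ prefer those with different labels. Each of the four partitions is blocked by the dissatisfied group, which changes its split. Any other partition is blocked by $N$. Hence $\mathcal C=\emptyset$.

## 3 Results

We first record whose consent a move requires. Given distinct $\pi$ and $\pi'$, call $i$ a *joiner* if $\pi'(i)\ne\pi(i)$ and $|\pi'(i)|\ge2$. Let $F(\pi,\pi')$ be the set of joiners. Call $(\pi,\pi')$ *protected* if it is effective or some joiner strictly prefers $\pi$.

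**Lemma 1.** *A partition $\pi$ is blocked via $\pi'\neq\pi$ if and only if $(\pi,\pi')$ is not protected.*

*Proof.* An agent whose coalition changes is never indifferent. Suppose $T$ blocks $\pi$ via $\pi'$. By (iii) and (iv), $T$ contains every joiner and meets every coalition of $\pi\setminus\pi'$. By (i), the pair is not protected.

Conversely, suppose the pair is not protected. Let $T$ consist of the agents who change coalition and strictly prefer $\pi'$. The coalitions of $\pi$ that meet $T$ are exactly those in $\pi\setminus\pi'$. Thus $T\ne\emptyset$, and (i), (ii), and (iv) hold. An agent outside $T$ who changes coalition is not a joiner, so she is alone in $\pi'$. This gives (iii). $\square$

**Corollary 1.** *If $\mathcal V$ is a top-partition collection, then*
$$\mathcal C=\{\pi\in\mathcal V:(\pi,\pi')\text{ is protected for every }\pi'\in\mathcal V\setminus\{\pi\}\}.$$
*In particular, $\mathcal C=\mathcal V$ if and only if all ordered pairs of distinct members of $\mathcal V$ are protected.*

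*Proof.* A partition outside $\mathcal V$ is blocked by $N$. By (ii), a member of $\mathcal V$ can be blocked only via another member. Apply Lemma 1. $\square$

This elementary description does not say when the core is non-empty. The rest of the section addresses that question.

### 3.1 Problems with unrestricted preferences

In the move from $\pi$ to $\pi'$, call a coalition of $\pi\setminus\pi'$ *dissolved* if it contains no joiner. Call $Y\subseteq N$ *overrulable* if it contains no joiner and includes no dissolved coalition. By Lemma 1, $\pi$ is blocked via $\pi'$ exactly when $\{i:\pi\succsim_i\pi'\}$ is overrulable.

Dissolved coalitions are disjoint from one another and from $F(\pi,\pi')$. Hence the overrulable sets are the independent sets of a partition matroid on $N$. Its rank function, which gives the size of a largest overrulable subset of $X$, is
$$r_{\pi,\pi'}(X)=|X\setminus F(\pi,\pi')|-|\{B\subseteq X:B\text{ is dissolved}\}|.$$

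**Definition 2.** A **cycle** in $\mathcal V$ is a sequence $\pi_1,\dots,\pi_\ell$ of $\ell\ge2$ distinct members of $\mathcal V$. Its **steps** are the pairs $(\pi_j,\pi_{j+1})$, with indices modulo $\ell$. The cycle is **anchored** if some $X\subseteq N$ satisfies
$$\sum_{j=1}^{\ell}r_{\pi_j,\pi_{j+1}}(X)<|X|.$$

Every agent must oppose some step of a cycle. In an anchored cycle, there are too few opportunities to overrule all the members of $X$.

**Theorem 1.** *Let $\mathcal V\subseteq\Pi$ be non-empty.*

1. *If $\mathcal V$ is a top-partition collection and each of its cycles is anchored or has an effective step, then $\mathcal C\ne\emptyset$.*
2. *The core is non-empty at every profile for which $\mathcal V$ is a top-partition collection if and only if every cycle in $\mathcal V$ is anchored.*

*Proof.* For part 1, suppose $\mathcal C=\emptyset$. Each member of $\mathcal V$ is blocked via another member, so there is a cycle in which each $\pi_j$ is blocked via $\pi_{j+1}$. By Lemma 1, no step is effective, and $Y_j=\{i:\pi_j\succsim_i\pi_{j+1}\}$ is overrulable at step $j$. By transitivity, the sets $Y_j$ cover $N$. Thus every $X$ satisfies
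$$|X|\le\sum_j|X\cap Y_j|\le\sum_jr_{\pi_j,\pi_{j+1}}(X).$$
The cycle is therefore not anchored, a contradiction. This also proves sufficiency in part 2.

For necessity, take a cycle that is not anchored. We use the matroid partition theorem (Edmonds and Fulkerson, 1965): given matroids on a finite set with rank functions $r_1,\dots,r_\ell$, the set can be partitioned into possibly empty parts $Y_j$, each independent in the $j$-th matroid, if and only if $|X|\le\sum_jr_j(X)$ for all subsets $X$. Hence $N$ can be partitioned into sets $Y_j$, with $Y_j$ overrulable at step $j$.

Give each $i\in Y_j$ a strict ranking that begins
$$\pi_j\succ_i\pi_{j-1}\succ_i\dots\succ_i\pi_{j+1},$$
continues with the rest of $\mathcal V$, and ends with $\Pi\setminus\mathcal V$. Then $\mathcal V$ is a top-partition collection. The opponents of step $j$ are exactly the members of $Y_j$, so $\pi_j$ is blocked via $\pi_{j+1}$. Every partition off the cycle is blocked by $N$. Thus $\mathcal C=\emptyset$. $\square$

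**Example 2.** Writing $12$ for $\{1,2\}$, let $\mathcal V=\{\{12,34\},\{13,24\},\{14,23\}\}$. Any two coalitions from different members intersect, so $\mathcal V$ is effective at no profile. However, agent 1 is a joiner at every step, so $X=\{1\}$ anchors every cycle. The core is non-empty whenever $\mathcal V$ is a top-partition collection.

One-agent anchors do not always suffice. With two agents, the cycle formed by $\{12\}$ and $\{1,2\}$ is anchored only by $X=N$.

### 3.2 Problems with random preferences

Example 1 shows that a guarantee at every profile can fail for very small collections. We now show that independent noise restores existence for collections of any size.

**Definition 3.** Fix a non-empty $\mathcal V\subseteq\Pi$, a set $M\subseteq N$, and $\kappa\ge1$. In a **$\kappa$-random problem on $(\mathcal V,M)$**, the collection $\mathcal V$ is always a top-partition collection, and agents outside $M$ have fixed preferences. Each $i\in M$ ranks $\mathcal V$ by utilities $u_{i\pi}$. These are independent across pairs $(i,\pi)$, with continuous distribution functions satisfying
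$$G_{i\pi'}(t)\ge G_{i\pi}(t)^\kappa\qquad\text{for all }t\text{ and all }\pi,\pi'\in\mathcal V.$$

The case $\kappa=1$ gives independent uniformly random rankings. The definition also covers logit preferences $u_{i\pi}=v_i(\pi)+\sigma\xi_{i\pi}$ with independent standard Gumbel shocks. Here $v_i$ may be *any* function whose values on $\mathcal V$ differ by at most $\Delta$. Since $G_{i\pi}(t)=\exp(-e^{(v_i(\pi)-t)/\sigma})$, we can take $\kappa=e^{\Delta/\sigma}$.

Put
$$\rho=\frac{\kappa}{\kappa+1},\qquad \varphi(x)=1-(1-x)^\kappa,\qquad U_{i\pi}=1-G_{i\pi}(u_{i\pi}).$$
The $U_{i\pi}$ are independent and uniform on $[0,1]$. Given the utilities at $\pi$, the events $\{\pi'\succ_i\pi\}$, for $i\in M$ and $\pi'\in\mathcal V\setminus\{\pi\}$, are independent. Moreover,
$$\Pr(\pi'\succ_i\pi\mid\text{utilities at }\pi)\le\varphi(U_{i\pi}),\qquad \varphi(x)\le\kappa x,\qquad\int_0^1\varphi=\rho.\tag{1}$$

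**Definition 4.** Let $d\ge1$ be an integer. The collection $\mathcal V$ is **$d$-effective** if each ordered pair $(\pi,\pi')$ of its distinct members satisfies at least one of the following:

- (a) some $S\in\pi\setminus\pi'$ is disjoint from $M$, and all its members strictly prefer $\pi$;
- (b) every $B\in\pi\setminus\pi'$ has at least $d$ members in $M$, and no member of $B$ is alone in $\pi'$.

For $M=\emptyset$, this is effectiveness, whatever $d$ is. For $M=N$ and $d\ge2$, it holds whenever all coalitions used in $\mathcal V$ have at least $d$ members.

**Theorem 2.** *Consider a $\kappa$-random problem on $(\mathcal V,M)$. Suppose that $\mathcal V$ is $d$-effective and that each of its partitions has at most $k$ coalitions. Let*
$$\theta=\frac{\kappa+1}{2}\rho^d,\qquad\beta=(1+\theta)^k-1.$$
*Then $\mathcal C\subseteq\mathcal V$ and, for every real $L\ge1$,*
$$\Pr(\mathcal C=\emptyset)\le e^{-L}+L^2\beta.$$
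*Moreover, $\Pr(\mathcal C\ne\mathcal V)\le|\mathcal V|^2\beta$.*

Taking $M=\emptyset$ and letting $d\to\infty$ in the second bound recovers Theorem 1 of BFN. The main content is the first bound, which does not involve $|\mathcal V|$. Its proof requires a counting lemma.

The *head* of a coalition is its least member. List the coalitions of $\pi\in\mathcal V$ as $B_1,B_2,\dots$ in increasing order of their heads. Call each $\tau=\{B_1,\dots,B_j\}$, with $j\ge0$, a *prefix*, and put $\mathcal V(\tau)=\{\hat\pi\in\mathcal V:\tau\subseteq\hat\pi\}$. Each $B_j$ contains the least agent not covered by its predecessors, so $\tau$ is a prefix of every member of $\mathcal V(\tau)$. Define
$$p(B_j,\pi)=\frac{|\mathcal V(\{B_1,\dots,B_j\})|}{|\mathcal V(\{B_1,\dots,B_{j-1}\})|},\qquad\text{so that}\qquad\prod_{B\in\pi}p(B,\pi)=\frac1{|\mathcal V|}.\tag{2}$$

**Lemma 2.** *For every collection $\mathcal V$, every $\pi'\in\mathcal V$, and every $\theta\in[0,1]$,*
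$$\sum_{\pi\in\mathcal V\setminus\{\pi'\}}\ \prod_{B\in\pi\setminus\pi'}\theta\,p(B,\pi)\le(1+\theta)^{|\pi'|}-1.$$

*Proof.* For a prefix $\tau$, let $c(\tau)$ count the coalitions of $\pi'$ that are disjoint from all coalitions of $\tau$. Put
$$\Phi(\tau)=\sum_{\pi\in\mathcal V(\tau)}\ \prod_{B\in\pi\setminus(\tau\cup\pi')}\theta\,p(B,\pi).$$
We show that $\Phi(\tau)\le(1+\theta)^{c(\tau)}$, by induction on the number of agents not covered by $\tau$. If there are none, both sides equal one.

Otherwise, let $a$ be the least uncovered agent. Let $B$ range over the coalitions containing $a$ in members of $\mathcal V(\tau)$. The numbers $p_B=|\mathcal V(\tau\cup\{B\})|/|\mathcal V(\tau)|$ sum to one, and
$$\Phi(\tau)=\sum_B\omega_B\,\Phi(\tau\cup\{B\}),$$
where $\omega_B=1$ if $B=\pi'(a)$ and $\omega_B=\theta p_B$ otherwise. There are two cases.

1. **$\pi'(a)$ is disjoint from all coalitions of $\tau$.** Every $B$ meets $\pi'(a)$, so $c(\tau\cup\{B\})\le c(\tau)-1$. Also, $\sum_B\omega_B\le1+\theta$.
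2. **$\pi'(a)$ meets a coalition of $\tau$.** No $B$ equals $\pi'(a)$, so $\sum_B\omega_B=\theta\le1$. Also, $c(\tau\cup\{B\})\le c(\tau)$.

In both cases the induction hypothesis gives the claim. Finally, take $\tau=\emptyset$ and subtract the term $\pi=\pi'$, which equals one. $\square$

*Proof of Theorem 2.* The inclusion follows from Corollary 1. Both bounds are trivial if $\theta>1$, so assume $\theta\le1$. Number the agents so that those in $M$ come first. For $i\notin M$, introduce auxiliary independent uniform variables $U_{i\pi}$.

We first select partitions that the heads of their coalitions like. Let $L'=\min\{L,|\mathcal V|\}$. By (2) and continuity, for each $\pi\in\mathcal V$ we can choose numbers $q(B,\pi)\in[p(B,\pi),1]$ whose product is $L'/|\mathcal V|$. The ratios $q/p$ are at least one and have product $L'$. Hence
$$\prod_{B\in J}q(B,\pi)\le L'\prod_{B\in J}p(B,\pi)\qquad\text{for every }J\subseteq\pi.\tag{3}$$
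Call $\pi$ *selected* if, for every $B\in\pi$, the head $i$ of $B$ has $U_{i\pi}\le q(B,\pi)$. Partitions are selected independently, each with probability $L'/|\mathcal V|$. If $L\ge|\mathcal V|$, all are selected. Otherwise, none is selected with probability $(1-L/|\mathcal V|)^{|\mathcal V|}\le e^{-L}$.

Next, fix distinct $\pi,\pi'\in\mathcal V$. Under (a), $\pi$ is not blocked via $\pi'$. Under (b), all members of each $B\in\pi\setminus\pi'$ are joiners, so blocking requires all of them to prefer $\pi'$. The head of such a $B$ lies in $M$, as do at least $d-1$ other members.

Conditional on the selection of $\pi$, the variables $U_{i\pi}$ remain independent. The variable of the head of $B$ is uniform on $[0,q(B,\pi)]$, and the others are uniform on $[0,1]$. By (1) and (3),
$$\Pr(\pi\text{ is blocked via }\pi'\mid\pi\text{ is selected})\le\prod_{B\in\pi\setminus\pi'}\frac{\kappa\,q(B,\pi)}2\,\rho^{d-1}\le L'\prod_{B\in\pi\setminus\pi'}\theta\,p(B,\pi).$$
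We sum over $\pi$ first and apply Lemma 2. The probability that some selected partition is blocked is at most
$$\frac{L'^2}{|\mathcal V|}\sum_{\pi'\in\mathcal V}\ \sum_{\pi\in\mathcal V\setminus\{\pi'\}}\ \prod_{B\in\pi\setminus\pi'}\theta\,p(B,\pi)\le L^2\beta.$$
If the core is empty, then either no partition is selected or some selected partition is blocked. This proves the first bound. For $L=|\mathcal V|$ every member of $\mathcal V$ is selected, which proves the second. $\square$

**Corollary 2.** *Fix $\kappa\ge1$. Consider $\kappa$-random problems on $(\mathcal V,N)$ in which every coalition used in $\mathcal V$ has at least $\ln n/\ln(1+1/\kappa)$ members. As $n\to\infty$, uniformly over these problems:*

1. *the probability that the core is non-empty tends to one;*
2. *if $|\mathcal V|\ge2$, the probability that any effective top-partition collection exists tends to zero.*

*Proof.* Let $d=\lceil\ln n/\ln(1+1/\kappa)\rceil$, and take $n$ large enough that $d\ge3$. Then $\mathcal V$ is $d$-effective, $\rho^d\le1/n$, and we may take $k\le n/d$. Thus $\beta\le e^{(\kappa+1)/(2d)}-1$. Theorem 2 with $L=\ln d$ gives $\Pr(\mathcal C=\emptyset)=O((\ln d)^2/d)$.

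For part 2, let $\pi$ and $\pi'$ be agent 1's best and worst members of $\mathcal V$. Suppose $\mathcal W$ is an effective top-partition collection. If $\mathcal W\supseteq\mathcal V$, then $(\pi,\pi')$ is effective. If $\mathcal W\subsetneq\mathcal V$, then $\pi\in\mathcal W$ and $\pi'\notin\mathcal W$. All agents then prefer $\pi$, and the pair is again effective. Given agent 1's utilities, the other agents prefer $\pi$ to $\pi'$ independently, each with probability at most $\rho$. The pair is therefore effective with probability at most $(n/d)\rho^{d-1}\le2/d$. $\square$

The required size is $\log_2n$ for uniformly random rankings, and at most $(\kappa+1)\ln n$ in general. If all admissible coalitions are this large, we may take $\mathcal V=\Pi$, and no agreement among the agents is needed.

The next result shows that the order of the size requirement is optimal.

**Theorem 3.** *Fix $\kappa\ge1$ and let $d=\lfloor(\kappa/4)\ln n\rfloor$. For all large $n$ there is a $\kappa$-random problem on some $(\mathcal V,N)$, with all coalitions in $\mathcal V$ of size at least $d$, such that $\Pr(\mathcal C=\emptyset)\to1$ as $n\to\infty$.*

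*Proof.* Take $h=\lfloor n/(4d)\rfloor-1$ disjoint copies $(P_j,Q_j)$ of the groups in Example 1. Put the remaining agents, at least $4d$ in number, in one fixed coalition. Let $\mathcal V$ consist of the $4^h$ partitions obtained by choosing a split for each group.

Call $P_j$ *content* when its label equals that of $Q_j$, and call $Q_j$ content otherwise. Let $G_{i\pi}(t)=t^\kappa$ on $[0,1]$ if $i$ is in a content group at $\pi$, and let $G_{i\pi}(t)=t$ otherwise. This satisfies Definition 3.

Fix $\pi\in\mathcal V$, and let $H_j$ be the group in copy $j$ that is not content. For non-empty $J\subseteq\{1,\dots,h\}$, obtain $\pi_J$ by changing the splits of the groups $H_j$ with $j\in J$. All these groups are content at $\pi_J$. Put
$$y_j=\prod_{i\in H_j}(1-u_{i\pi}^\kappa).$$
Given the utilities at $\pi$, Lemma 1 shows that $\pi$ is blocked via $\pi_J$ with probability $\prod_{j\in J}y_j$, independently across $J$. Hence
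$$\Pr(\pi\in\mathcal C\mid\text{utilities at }\pi)\le\exp\Big(1-\prod_{j=1}^h(1+y_j)\Big).$$

For $u$ uniform on $[0,1]$, the variable $W=-\ln(1-u^\kappa)$ satisfies
$$\mathbb EW=\sum_{l\ge1}\frac1{l(l\kappa+1)}<\frac{1.65}{\kappa},\qquad\mathbb EW^2\le\mathbb E\ln^2(1-u)=2.$$
So $-\ln y_j$ has mean at most $0.825\ln n$ and variance at most $\kappa\ln n$. By Chebyshev's inequality, $\Pr(y_j<n^{-0.9})\le1/256$ for large $n$.

The $y_j$ are independent. The probability that at least half of them are below $n^{-0.9}$ is thus at most $2^h256^{-h/2}=8^{-h}$. Summing over $\pi$,
$$\mathbb E|\mathcal C|\le4^h\Big(8^{-h}+\exp\big(1-(1+n^{-0.9})^{h/2}\big)\Big).$$
Since $n/(\kappa\ln n)-2\le h\le n$, the quantity $(1+n^{-0.9})^{h/2}$ grows faster than any power of $n$, and the bound tends to zero. $\square$

### 3.3 Further results with random preferences: anonymous collections

The collection in Theorem 3 confines each agent to a small group. Small coalitions are no obstacle when the top collection treats all agents alike.

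**Definition 5.** A collection is **anonymous** if it is invariant under all permutations of $N$. It is **singleton-free** if none of its partitions leaves an agent alone.

Examples with both properties are all pairings of an even number of roommates, all divisions into teams of a given size $b\ge2$, and all partitions without singletons. Anonymity restricts only the collection. The utility distributions may differ across agents.

**Theorem 4.** *For every $\kappa\ge1$ and $\varepsilon>0$ there is $n_0$ with the following property. If $n\ge n_0$ and $\mathcal V$ is anonymous and singleton-free, then every $\kappa$-random problem on $(\mathcal V,N)$ satisfies $\Pr(\mathcal C=\emptyset)\le\varepsilon$.*

We need two lemmas. The first selects partitions using two members of each coalition instead of one.

**Lemma 3.** *Consider a $\kappa$-random problem on $(\mathcal V,N)$ with $\mathcal V$ singleton-free. Let $\emptyset\neq\mathcal O\subseteq\mathcal V$, $L\ge1$, and $\gamma>0$. Suppose that for each $\pi\in\mathcal O$ there are numbers $q_B\in(0,1]$, $B\in\pi$, such that*
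$$|\mathcal O|\prod_{B\in\pi}q_B\ge L,\qquad\sum_{\pi'\in\mathcal V\setminus\{\pi\}}\ \prod_{B\in\pi\setminus\pi'}w_B\le\gamma,\qquad\text{where }w_B=\frac{\kappa^2\rho^{|B|-2}q_B}{1+\ln(1/q_B)}.$$
*Then $\Pr(\mathcal C=\emptyset)\le e^{-L}+L\gamma$.*

*Proof.* For $z\in(0,1]$, the product of two independent uniform variables is at most $z$ with probability $z(1+\ln(1/z))$. Choose $z_B$ so that this probability is $q_B$. Then $z_B\le q_B$, and hence $z_B\le q_B/(1+\ln(1/q_B))$.

Fix two members $i,i'$ of each $B\in\pi$. Select $\pi\in\mathcal O$ if $U_{i\pi}U_{i'\pi}\le z_B$ for every $B$ and an independent coin succeeds. Choose the bias of the coin so that the selection probability is exactly $L/|\mathcal O|$. Selections are independent, so none occurs with probability at most $e^{-L}$.

Conditional on the selection of $\pi$, the variables of different coalitions remain independent. By (1), the conditional mean of $\prod_{i\in B}\varphi(U_{i\pi})$ is at most $\kappa^2z_B\rho^{|B|-2}\le w_B$. In a move within $\mathcal V$, every agent who changes coalition is a joiner. Thus a selected $\pi$ is blocked with conditional probability at most $\gamma$. Some selected partition is therefore blocked with probability at most $L\gamma$. $\square$

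The *type* of a partition is the vector $(m_b)$, where $m_b$ is its number of coalitions of size $b$. The partitions of $N$ of this type form a *class* of size
$$\frac{n!}{\prod_b(b!)^{m_b}\,m_b!}.\tag{4}$$
An anonymous collection is a union of classes. Put $\lambda=4(\kappa+1)$, so that $\rho\le e^{-4/\lambda}$. Choose a class $\mathcal O\subseteq\mathcal V$ that maximizes $|\mathcal O|\lambda^k$, where $k$ is the number of coalitions in its partitions. Let $(m_b)$ be its type. For a coalition $B$ of size $b$ in a member of $\mathcal O$, put
$$a_B=m_b(b/n)^b\le(b/n)^{b-1}.$$

**Lemma 4.** *Let $\mathcal V$ be anonymous and singleton-free, and let $\pi\in\mathcal O$. If a non-empty $J\subseteq\pi$ covers $s$ agents, then*
$$|\{\pi'\in\mathcal V:\pi\setminus\pi'=J\}|\prod_{B\in J}a_B\le e^{3\sqrt s+s/\lambda}\Big(\frac{e\lambda s}{n}\Big)^{|J|}.$$

*Proof.* For each $\pi'$ being counted, $\pi'\setminus\pi$ is a partition of the $s$ agents covered by $J$. Its possible types correspond to integer partitions of $s$, of which there are at most $e^{3\sqrt s}$ (Apostol, 1976, Theorem 14.5).

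Fix a type $(j'_b)$ that occurs, and put $t=\sum_bj'_b$. Let $(j_b)$ be the type of $J$. The corresponding partitions $\pi'$ lie in the class $\mathcal O'\subseteq\mathcal V$ of type $m'_b=m_b-j_b+j'_b$. Using (4), their number is at most
$$R=\frac{s!}{\prod_b(b!)^{j'_b}\,j'_b!}=\frac{|\mathcal O'|}{|\mathcal O|}\cdot\frac{s!}{\prod_{B\in J}|B|!}\cdot\prod_b\binom{m'_b}{j'_b}\cdot\prod_b\frac{(m_b-j_b)!}{m_b!}.$$
We bound the four factors.

- The first is at most $\lambda^{|J|-t}$, by the choice of $\mathcal O$.
- The second is at most $\prod_{B\in J}(s/|B|)^{|B|}$, by the multinomial theorem.
- The third is at most $\binom{\sum_bm'_b}{t}\le n^t/t!$.
- The fourth is at most $\prod_{B\in J}(e/m_{|B|})$, because $m!/(m-j)!\ge(m!)^{j/m}\ge(m/e)^j$ for $1\le j\le m$.

Consequently,
$$R\prod_{B\in J}a_B\le(e\lambda)^{|J|}\Big(\frac sn\Big)^s\frac{(n/\lambda)^t}{t!}.$$
There are no singletons, so $|J|+t\le s$. The right side is therefore at most
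$$\Big(\frac{e\lambda s}n\Big)^{|J|}\frac{(s/\lambda)^t}{t!}\le\Big(\frac{e\lambda s}n\Big)^{|J|}e^{s/\lambda}.$$
Summing over types completes the proof. $\square$

*Proof of Theorem 4.* If $k=1$, the choice of $\mathcal O$ forces $\mathcal V=\{\{N\}\}$, and then $\mathcal C=\mathcal V$. Assume $k\ge2$. Fix $L\ge1$ and $\eta>0$, and put $\Lambda=e^2L$. Below, how large $n$ must be depends only on $\kappa$, $L$, and $\eta$.

Given $\pi\in\mathcal O$, choose a largest coalition $B_0$. Put $q_{B_0}=a_{B_0}\le1$, and put $q_B=\Lambda|B|a_B$ for the other coalitions. These have sizes $2\le b\le n/2$. On this range, $b(b/n)^{b-1}$ is at most $n^{-1/3}$ for $b\le n^{1/3}$, and at most $b2^{1-b}$ otherwise. Hence all $q_B\le1$ for large $n$.

Insert the bounds $n!\ge\sqrt n(n/e)^n$, $b!\le e\sqrt b(b/e)^b$, and $m!\le m^m$ in (4). This gives
$$|\mathcal O|\prod_{B\in\pi}q_B\ge\sqrt n\prod_{B\in\pi}\frac{q_B}{e\sqrt{|B|}\,a_B}\ge\frac1e\prod_{B\ne B_0}\frac{\Lambda\sqrt{|B|}}e\ge L,$$
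which is the first requirement of Lemma 3.

For the second, every $B\in\pi$ of size $b$ satisfies
$$\frac{w_B}{\rho^{b/2}a_B}\le\frac{\kappa^2\Lambda\,b\,\rho^{b/2-2}}{1+\ln(1/q_B)}.$$
Choose a constant $b_1$ such that the numerator is at most $\eta$ for $b\ge b_1$. For $b<b_1$, the numerator is bounded and $q_B\le\Lambda b_1^2/n$, so the denominator tends to infinity. Hence $w_B\le\eta\rho^{|B|/2}a_B$ for all $B$ when $n$ is large.

Group the partitions $\pi'$ according to $J=\pi\setminus\pi'$. By Lemma 4 and $\rho^{s/2}\le e^{-2s/\lambda}$,
$$\begin{aligned}\sum_{\pi'\in\mathcal V\setminus\{\pi\}}\ \prod_{B\in\pi\setminus\pi'}w_B&\le\sum_{s=1}^ne^{3\sqrt s-s/\lambda}\sum_{\emptyset\ne J\subseteq\pi}\Big(\frac{e\lambda\eta s}n\Big)^{|J|}\\&\le\sum_{s\ge1}e^{3\sqrt s-s/\lambda}\big(e^{e\lambda\eta s}-1\big)=:g(\eta).\end{aligned}$$
For $\eta\le1/(2e\lambda^2)$, the terms of the last series are bounded by the summable sequence $e^{3\sqrt s-s/(2\lambda)}$. By dominated convergence, $g(\eta)\to0$ as $\eta\to0$.

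Lemma 3 gives $\Pr(\mathcal C=\emptyset)\le e^{-L}+Lg(\eta)$ for large $n$. Choose $L$ with $e^{-L}\le\varepsilon/2$, and then $\eta$ with $Lg(\eta)\le\varepsilon/2$. $\square$

**Remark 1.** Unless $\mathcal V=\{\{N\}\}$, a collection covered by Theorem 4 is never effective. It contains partitions $\pi$ and $\pi'$ that differ by a swap of two agents. Every coalition of $\pi\setminus\pi'$ then meets every coalition of $\pi'\setminus\pi$, so the two ordered pairs cannot both be effective. An effective top-partition collection must thus be a proper subset of $\mathcal V$. By the argument in Corollary 2, one exists with probability at most $\rho^{n-1}$.

The exclusion of singletons cannot be removed from Theorem 4.

**Example 3.** Let $\mathcal V$ consist of all partitions with one pair and $n-2$ singletons, and let all agents rank it independently and uniformly at random. Fix $\pi\in\mathcal V$, with pair $\{a,b\}$, and write $U_i$ for $U_{i\pi}$. Given the utilities at $\pi$, each disjoint pair $\{i,j\}$ yields a block independently, with probability at least $U_iU_j(U_a+U_b)/2$.

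Except with exponentially small probability, at least $n/3$ of the other agents have $U_i\ge1/2$. For large $n$, the sum of $U_iU_j$ over these pairs is then at least $n^2/100$. Hence
$$\Pr(\pi\in\mathcal C)\le\mathbb E\,e^{-(U_a+U_b)n^2/200}+e^{-\Omega(n)}=O(n^{-4}).$$
Since $|\mathcal V|<n^2$, the core is empty with probability tending to one.

Lemma 3 also applies to the marriage setting of Mumcu and Saglam (2010).

**Proposition 1.** *Fix $\kappa\ge1$, and let $\mathcal V$ consist of all complete matchings between $m$ men and $m$ women. Then $\Pr(\mathcal C=\emptyset)\to0$ as $m\to\infty$, uniformly over $\kappa$-random problems on $(\mathcal V,N)$.*

*Proof.* Fix $L\ge1$ and $\eta\in(0,1/2)$. For large $m$, take $\mathcal O=\mathcal V$ and $q_B=eL/m$. Then $m!\,(eL/m)^m\ge L$ and $w_B\le\eta/m$. At most $\binom mj\,j!\le m^j$ matchings $\pi'$ have $|\pi\setminus\pi'|=j$, and $j=1$ is impossible. Since $\sum_{j\ge2}\eta^j\le\eta$, Lemma 3 gives $\Pr(\mathcal C=\emptyset)\le e^{-L}+L\eta$. Take $L$ large and then $\eta$ small. $\square$

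## 4 Beyond myopic expectations

We consider two more permissive notions of blocking.

In the first, conditions (iii) and (iv) are replaced by $\pi'(i)\subseteq\pi(i)$ for every $i\notin T$. Outsiders may stay together or split in any way, but they gain no new partners. This includes the deviations of the $\delta$-model of Hart and Kurz (1983). Denote the resulting core by $\mathcal C^s$.

In the second, condition (iii) is deleted, so abandoned agents may regroup freely. This defines the weak myopic core $\mathcal C^\omega$ of BFN.

**Proposition 2.** *Let $\mathcal V$ be a top-partition collection.*

1. *If no coalition used in $\mathcal V$ properly contains another, then $\mathcal C^s=\mathcal C$.*
2. *$\mathcal C^\omega=\mathcal V$ if and only if $\mathcal V$ is effective.*

*Proof.* Every myopic block is a block of the first kind, so $\mathcal C^s\subseteq\mathcal C$. Suppose $T$ blocks some $\pi\in\mathcal C$ via $\pi'$ in the first sense. Both partitions lie in $\mathcal V$, so the hypothesis of part 1 gives $\pi'(i)=\pi(i)$ for $i\notin T$. All agents who change coalition thus strictly prefer $\pi'$. By Lemma 1, $\pi\notin\mathcal C$, a contradiction.

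In part 2, the implication from effectiveness to $\mathcal C^\omega=\mathcal V$ is Theorem 6 of BFN. Conversely, suppose that a pair $(\pi,\pi')$ in $\mathcal V$ is not effective. The set of agents who strictly prefer $\pi'$ meets every coalition of $\pi\setminus\pi'$. It therefore satisfies (i), (ii), and (iv), and $\pi\notin\mathcal C^\omega$. $\square$

By part 1, our existence results also hold for $\mathcal C^s$ when all coalitions used in $\mathcal V$ have the same size. By part 2, effectiveness is exactly what keeps all of $\mathcal V$ stable when abandoned agents can be regrouped without their consent.

## 5 Conclusions

We have identified the top-partition collections that guarantee a non-empty myopic core at every profile. With independent noise of fixed relative strength, existence holds far more widely. A logarithmic minimum coalition size suffices asymptotically for every top collection, and this order cannot be lowered. For anonymous collections, a minimum size of two suffices. In both settings, if the collection has at least two members, the hypothesis of BFN holds with vanishing probability.

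Two questions remain. Our bounds place the worst-case size threshold between $(\kappa/4)\ln n$ and $(\kappa+1)\ln n$, but do not determine the constant. Our proofs also use independence of the shocks across partitions, and it would be useful to know how much correlation can be allowed.

## References

Apostol, T. M. (1976): *Introduction to Analytic Number Theory*, Springer.

Banerjee, S., H. Konishi, and T. Sönmez (2001): "Core in a simple coalition formation game," *Social Choice and Welfare*, 18, 135–153.

Bonifacio, A. G., M. H. Fonseca-Mairena, and P. Neme (2025): "Coalitional stability under myopic expectations and externalities," arXiv:2507.03259.

Bullinger, M. and S. Kraiczy (2024): "Stability in random hedonic games," arXiv:2406.01373.

Chin, B. and M. Michelen (2026): "The random stable roommates problem typically has no solution," arXiv:2601.07612.

dos Santos Braitt, M. and J. P. Torres-Martínez (2021): "Matching with externalities: The role of prudence and social connectedness in stability," *Journal of Mathematical Economics*, 92, 95–102.

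Edmonds, J. and D. R. Fulkerson (1965): "Transversals and matroid partition," *Journal of Research of the National Bureau of Standards*, 69B, 147–153.

Fonseca-Mairena, M. H. and M. Triossi (2023): "Coalition formation problems with externalities," *Economics Letters*, 226, 111112.

Hart, S. and M. Kurz (1983): "Endogenous formation of coalitions," *Econometrica*, 51, 1047–1064.

Iehlé, V. (2007): "The core-partition of a hedonic game," *Mathematical Social Sciences*, 54, 176–185.

Ismaili, A. (2018): "On existence, mixtures, computation and efficiency in multi-objective games," arXiv:1809.04979.

Keiding, H. (1985): "Necessary and sufficient conditions for stability of effectivity functions," *International Journal of Game Theory*, 14, 93–101.

Mumcu, A. and I. Saglam (2010): "Stable one-to-one matchings with externalities," *Mathematical Social Sciences*, 60, 154–159.

Nakamura, K. (1979): "The vetoers in a simple game with ordinal preferences," *International Journal of Game Theory*, 8, 55–61.

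Piazza, A. and J. P. Torres-Martínez (2024): "Coalitional stability in matching problems with externalities and random preferences," *Games and Economic Behavior*, 143, 321–339.

Pittel, B. (1989): "The average number of stable matchings," *SIAM Journal on Discrete Mathematics*, 2, 530–549.

Sasaki, H. and M. Toda (1996): "Two-sided matching problems with externalities," *Journal of Economic Theory*, 70, 93–108.

Slepian, D. and J. K. Wolf (1973): "Noiseless coding of correlated information sources," *IEEE Transactions on Information Theory*, 19, 471–480.
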